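# Reducing Workflow Resiliency to SAT

Claude

*Autonomous unpublished manuscript*

### Randomized Approximation Schemes and Conditional Lower Bounds

## Abstract

Workflow resiliency asks whether a workflow of $k$ steps can be completed while an adversary removes up to $t$ users. Static and one-shot resiliency lie in the second and third levels of the polynomial hierarchy, whereas decremental and dynamic resiliency are PSPACE-complete. Fong asked which notions of resiliency have fixed-parameter tractable (FPT) reductions to SAT. We study this question for the parameter $k$, with $t$ unrestricted, and find that the classical ranking is reversed.

For arbitrary polynomial-time checkable constraints, decremental and dynamic resiliency can be decided, up to a factor $1+\varepsilon$ in the budget, by a randomized FPT algorithm that makes one SAT call. The reason is a sampling theorem: a random subset of the users preserves both notions, with the budget scaled down.

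In contrast, assume that $\forall\exists$3-SAT needs exponential time even with randomness and a SAT oracle. Then no FPT algorithm with a SAT oracle approximates static or one-shot resiliency within a factor $k^{1-\delta}$, for any $\delta>0$, even with binary constraints. A factor $k$ is achievable. Under the same assumption, no such algorithm decides any of the four notions exactly.

## 1 Introduction

An access control policy can fail by preventing legitimate work. In a workflow authorization model, each step of a business process must be assigned to a qualified user, subject to constraints such as separation of duty. A few absences may then halt the process.

Wang and Li [14] introduced *workflow resiliency* to measure this risk. An adversary removes up to $t$ users, and the workflow must still be completed. Their three notions, static, decremental and dynamic, differ in when users leave and whether they return. They proved the last two PSPACE-complete. Fong [11] proved static resiliency $\Pi_2^p$-complete, added the $\Sigma_3^p$-complete notion of one-shot resiliency, and argued for concentrating on notions that are low in the polynomial hierarchy.

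In practice the number $k$ of steps is small and the number $n$ of users is large. Crampton *et al.* [4] gave an FPT algorithm for user-independent constraints with parameter $k+t$. Fong objected that $t$ may be a fixed percentage of the workforce. Dispensing with a small $t$, for general constraints, is the first motivation of this work.

For general constraints, even satisfiability of a workflow is W[1]-hard in $k$ [14]. The realistic aim is therefore to do FPT work and leave the remainder to a SAT solver. Fong asked whether this is possible for static and one-shot resiliency, or failing that for some other useful notion [11, §8]. This question is the second motivation.

This paper has three contributions:

1. In §3 we prove a sampling theorem for decremental and dynamic resiliency under arbitrary constraints. Up to a factor $1+\varepsilon$ and a small error probability, any budget can be replaced by one of size $O(\varepsilon^{-2}k\log(k+n))$. If $t\ge\delta n$, the size of the sample does not depend on $n$.
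2. Also in §3, we deduce that these two notions can be approximated within $1+\varepsilon$ by a randomized FPT reduction to a single SAT instance, whenever constraints can be checked in polynomial time. Under an exponential-time hypothesis (Hypothesis 2.2), exact decision has no FPT reduction to SAT.
3. In §5 we prove, under the same hypothesis, that static and one-shot resiliency cannot be approximated within $k^{1-\delta}$ in FPT time with any number of SAT calls. This holds with type-1 entailment constraints, and nearly matches a simple factor-$k$ reduction.

## 2 Background: Workflow Resiliency and Reductions to SAT

This section fixes notation, largely following [11, 14].

### 2.1 Workflow Resiliency

A ***workflow authorization policy*** $W=(S,\preceq,U,A,C)$ consists of $k\ge1$ partially ordered steps, $n$ users, an authorization relation $A\subseteq S\times U$, and a set of constraints. Each constraint specifies the permitted assignments of users to some set of steps. A ***type-1 entailment constraint*** requires the users of two steps to lie in a binary relation, given as a table.

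A ***partial plan*** assigns users to a downward closed set of steps. It is ***valid*** if it respects $A$ and every constraint whose steps are all assigned. It is a ***plan*** if it assigns every step. We assume throughout that validity can be tested in time polynomial in the size $|W|$. For $R\subseteq U$, we write $W[R]$ for the policy restricted to the users in $R$.

**Definition 2.1.** A ***resiliency game*** with budget $t$ has $k$ rounds. In each round Player 2 (he) first fixes a set $\Delta$ of at most $t$ removed users. Player 1 (she) then assigns a user outside $\Delta$ to one more step, keeping her partial plan valid. She loses if she cannot. There are four variants:

- ***static***: $\Delta$ is chosen in the first round and never changes;
- ***one-shot***: $\Delta$ is empty until a round of his choice, in which he *strikes*, and never changes afterwards;
- ***decremental***: $\Delta$ can only grow;
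- ***dynamic***: $\Delta$ is chosen afresh in each round.

$W$ is ***resilient*** for $t$ if Player 1 has a winning strategy.

For $X\in\{\mathrm{stat},\mathrm{one},\mathrm{dec},\mathrm{dyn}\}$, let $\rho_X(W)\le n$ be the least budget for which Player 2 wins. Thus $W$ is $X$-resilient for $t$ exactly when $t<\rho_X(W)$. The number $\rho_{\rm stat}(W)$ is the least size of a set of users that meets every valid plan. Also $\rho_{\rm one}\le\rho_{\rm stat}$, since Player 2 may strike at once.

### 2.2 Reductions to SAT

To ***approximate $X$-resiliency within $\alpha$*** is to solve the following promise problem.

> **Instance:** A policy $W$ and an integer $t\ge1$.
>
> **Task:** Accept if $\rho_X(W)>\alpha t$, and reject if $\rho_X(W)\le t$.

An ***FPT reduction to SAT*** is an algorithm with a SAT oracle that runs in time $f(k)|W|^{O(1)}$ for some function $f$. We allow randomness and error probability $1/3$.

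Lower bounds need an assumption, since static and one-shot resiliency are easy if P = NP. We use the following analogue of the Exponential Time Hypothesis. Hypotheses of this kind are used by de Haan and Szeider [5].

**Hypothesis 2.2.** There is $\kappa>0$ such that no bounded-error randomized algorithm with a SAT oracle decides in time $O(2^{\kappa N})$ whether $\forall\vec x\,\exists\vec y\,\psi$ is true, where $\psi$ is a 3-CNF formula with $N$ variables.

Writing an oracle query counts toward the running time.

## 3 Decremental and Dynamic Resiliency Revisited

Throughout this section $X\in\{\mathrm{dec},\mathrm{dyn}\}$. The first main result is the following.

**Theorem 3.1.** *For $0<\varepsilon\le1$, $X$-resiliency can be approximated within $1+\varepsilon$ by a randomized algorithm that runs in time $(2k/\varepsilon)^{O(k)}|W|^{O(1)}$ and makes one SAT call.*

We first show that a small budget gives Player 1 a small strategy. We then make the budget small by sampling.

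### 3.1 Priority Trees

A ***priority tree*** for budget $t$ is a rooted tree whose leaves have depth $k$. Each node $h$ carries a valid partial plan $\theta_h$ and a set $B_h$ of users. Both are empty at the root.

An internal node $h$ has $t+1-|B_h|$ ordered children. Its $i$th child extends $\theta_h$ by one assignment $(s_i,u_i)$, where the users $u_i$ are distinct and lie outside $B_h$. The set carried by that child is $B_h\cup\{u_1,\dots,u_{i-1}\}$ if $X=\mathrm{dec}$, and is empty if $X=\mathrm{dyn}$. We put
$$D_h=B_h\cup\{u_1,u_2,\dots\},\qquad\text{so that }|D_h|=t+1 .$$

Intuitively, Player 1 takes the first available user on her list, and $B_h$ records the users she knows to be gone.

**Lemma 3.2.**

*(a) If $W$ is $X$-resilient for $t$, it has a priority tree for $t$.*

*(b) Take any priority tree of $W$, a set $R\subseteq U$ and an integer $t'\ge0$. Suppose $|D_h\cap R|>t'$ for every internal node $h$ such that $\theta_h$ uses only users in $R$. Then $W[R]$ is $X$-resilient for $t'$.*

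*Proof.* (a) Build the tree from the root, maintaining that Player 1 wins from the position with plan $\theta_h$ and removed set $B_h$. For $i\le t+1-|B_h|$, the set $B_h\cup\{u_1,\dots,u_{i-1}\}$ is a legal move for Player 2. Let $(s_i,u_i)$ be a winning reply to it.

(b) Player 1 walks down the tree, maintaining that $\theta_h$ uses only $R$ and that $B_h\cap R\subseteq\Delta$. A move of Player 2 preserves this inclusion, because either $\Delta$ only grows or $B_h$ is empty. Since $|D_h\cap R|>t'\ge|\Delta|$, some $u_i$ lies in $R\setminus\Delta$. She plays the first such $(s_i,u_i)$. Every earlier user on the list is outside $R$ or inside $\Delta$, so the invariant persists. She reaches a leaf, which carries a valid plan. ∎

Taking $R=U$ shows that $W$ is resilient for $t$ exactly when it has a priority tree for $t$. Such a tree has at most $1+k(t+1)^k$ nodes and can be verified node by node. By the Cook–Levin theorem, resiliency therefore reduces to one SAT instance in time
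$$\big((t+1)^k\,|W|\big)^{O(1)}. \tag{1}$$

### 3.2 The Sampling Theorem

**Theorem 3.3.** *Let $0<p\le1$, $0<\varepsilon\le1$ and $t>0$. Let $R$ contain each user independently with probability $p$. Each of the following fails with probability at most*
$$\big(k(k+pn)\big)^k\,e^{-\varepsilon^2pt/3}.$$

*(a) If $\rho_X(W)\le t$, then $\rho_X(W[R])\le(1+\varepsilon)pt+k$.*

*(b) If $\rho_X(W)\ge t$, then $\rho_X(W[R])>(1-\varepsilon)pt$.*

*Proof.* Call a sequence of fewer than $k$ assignments *present* if all its users lie in $R$. A sequence with $i$ distinct users is present with probability $p^i$.

To extend a sequence, one chooses a step, and then either one of fewer than $k$ old users or one of at most $n$ new users. A new user multiplies the probability by $p$. Hence the expected number of present sequences is at most
$$\sum_{j<k}\big(k(k+pn)\big)^j\le\big(k(k+pn)\big)^k. \tag{2}$$

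(a) Fix a winning strategy of Player 2 in $W$ with budget $\rho_X(W)$. For each sequence $h$ of fewer than $k$ moves that can be played against it, let $\Delta_h$ be the removed set in the next round.

Condition on $h$ being present. This fixes the membership in $R$ of fewer than $k$ users and leaves the others independent. By the Chernoff bound, $|\Delta_h\cap R|>(1+\varepsilon)pt+k$ then has probability at most $e^{-\varepsilon^2pt/3}$. By (2), except with the stated probability, this happens for no present $h$.

In that case Player 2 can afford to answer $h$ with $\Delta_h\cap R$ in $W[R]$. These sets grow along a play if the sets $\Delta_h$ do. Every resulting play of Player 1 is also a play against his winning strategy in $W$, so she loses.

(b) Fix a priority tree for budget $\rho_X(W)-1$, and identify each node with the sequence of assignments leading to it. Each $D_h$ is a fixed set of at least $t$ users.

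Conditioning on $h$ being present only forces users into $R$. So $|D_h\cap R|\le(1-\varepsilon)pt$ has conditional probability at most $e^{-\varepsilon^2pt/2}$. By (2), except with the stated probability, this happens at no present internal node. Now apply Lemma 3.2(b) with $t'=\lfloor(1-\varepsilon)pt\rfloor$. ∎

The theorem is false for static resiliency. Suppose the users are matched in pairs, and two steps must be performed by the two members of a pair. Then $\rho_{\rm stat}(W)=n/2$, but only about $p^2n/2$ pairs survive sampling.

### 3.3 The Reduction

*Proof of Theorem 3.1.* Put $\xi=\varepsilon/8$ and
$$\lambda=\big\lceil 3\xi^{-2}\big(k\ln(k(k+n))+3\big)\big\rceil .$$
If $t\le\lambda$, decide resiliency exactly using (1). Otherwise sample $R$ with $p=\lambda/t$, and use (1) to decide whether $W[R]$ is resilient for $t'=\lfloor(1+2\xi)\lambda\rfloor$.

Apply Theorem 3.3 with accuracy $\xi$. Its error bound is at most $e^{-3}$, and $k\le\xi\lambda$. Apart from this error:

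- If $\rho_X(W)\le t$, then $\rho_X(W[R])\le(1+2\xi)\lambda$, and we reject.
- If $\rho_X(W)>(1+\varepsilon)t$, then $\rho_X(W[R])>(1-\xi)(1+\varepsilon)\lambda\ge t'$, and we accept.

The budget passed to (1) is at most $2\lambda$. Since $(\ln x)^k\le k!\,x$ for $x\ge1$, we have $(2\lambda+1)^k\le(2k/\varepsilon)^{O(k)}(k+n)$. ∎

For budgets proportional to the workforce, the SAT solver can be dispensed with.

**Corollary 3.4.** *Let $0<\varepsilon,\delta\le1$. On instances with $t\ge\delta n$, $X$-resiliency can be approximated within $1+\varepsilon$ in randomized time $f(k,\varepsilon,\delta)|W|^{O(1)}$, with no oracle. The algorithm examines the policy on only $O\big(\frac{k}{\varepsilon^2\delta}\log\frac{2k}{\varepsilon\delta}\big)$ users.*

*Proof.* Now $pn\le\lambda/\delta$, so the preceding analysis holds with some $\lambda=O\big(\varepsilon^{-2}k\log\frac{2k}{\varepsilon\delta}\big)$. If $t\le\lambda$, then $n\le\lambda/\delta$ already. Otherwise $|R|\le10\lambda/\delta$ with probability at least $0.9$, and we reject if this fails. Solve the small game exhaustively. ∎

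### 3.4 Hardness of Exact Decision

**Theorem 3.5.** *Under Hypothesis 2.2, deciding $X$-resiliency exactly has no FPT reduction to SAT, even with only type-1 entailment constraints.*

We use two devices, both needed again in §5.

A ***protected value*** is represented by more users than Player 2 can remove. Authorizations and constraints treat these copies alike.

Given $\forall\vec x\,\exists\vec y\,\psi$ and $c\ge2$, split $\vec x$ and $\vec y$ into $c$ groups each. Pad every group to $b=\lceil N/c\rceil$ variables. Suppose the users of $c$ given steps encode values $x_1,\dots,x_c\in\{0,1\}^b$.

A ***checker*** for those steps has one step for every set of three groups. That step is authorized for protected values, namely the assignments to the three groups that satisfy all clauses lying within them. Type-1 constraints make checker steps agree on shared groups, and agree with each $x_i$. The checker has $O(c^3)$ steps and $O(c^32^{3b})$ values. It can be completed exactly when $(x_1,\dots,x_c)$ extends to a satisfying assignment of $\psi$.

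*Proof.* For $i\le c$, let *pool $i$* consist of the users $(i,a)$ with $a\in\{0,1\}^b$.

**Dynamic case.** Take steps $p_1,\dots,p_c$ in this order, with $p_i$ authorized for pool $i$, followed by a checker. Let $t=2^b-1$. Player 2 can dictate the user of each $p_i$, but cannot empty a pool. So Player 1 wins exactly when the formula is true.

**Decremental case.** Let $t=c(2^b-1)$. The steps, in order, are $p_1,\dots,p_c$, then $p'_1,\dots,p'_c$, then a selector, then a checker for the $p_i$.

Steps $p_i$ and $p'_i$ are authorized for pool $i$. They and the checker steps may also take a protected value $\bot$, which satisfies all agreement constraints. The selector takes one of the following protected values:

- $(i,a,a')$ with $a\ne a'$, which requires $p_i=(i,a)$ and $p'_i=(i,a')$;
- $0$, which forbids $\bot$ on every $p_i$ and on the checker.

If $x^*$ falsifies the formula, Player 2 removes all pool users except the $(i,x_i^*)$. No value of the selector then leads to a valid plan.

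Suppose the formula is true. Player 1 assigns a pool user to $p_i$, and a different pool user to $p'_i$, using $\bot$ only when she must. If no $p_i$ receives $\bot$, she selects $0$ and wins. Otherwise some pool has lost all $2^b$ users. Then another pool $j$ has lost at most $2^b-2$ by the time $p'_c$ is assigned. Hence $p_j$ and $p'_j$ received distinct pool users. She selects them and fills the checker with $\bot$.

For fixed $c$, both policies have constantly many steps and size $2^{O(N/c)}$, with an absolute constant in the exponent. For large $c$, an FPT reduction to SAT would contradict Hypothesis 2.2. ∎

## 4 Background: Proof Checking and Couplings

The next section uses two published theorems and one probabilistic identity.

**Theorem 4.1 (PCPs of proximity [3, 6]).** *There are constants $q$ and $\gamma>0$ and a polynomial-time algorithm with the following behaviour. Given a Boolean circuit, it outputs a list of tests. Each test reads at most $q$ Boolean variables, among the circuit's inputs and some auxiliary variables.*

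- *Every accepted input has an extension that passes all tests.*
- *If an input differs from every accepted input in more than a $1/80$ fraction of its bits, every extension fails at least a $\gamma$ fraction of the tests.*

We assume $q\ge30$.

**Theorem 4.2 (Dinur, Guruswami, Khot and Regev [7]).** *For every integer $j\ge2$ and every $0<p<1-1/j$ there is an integer $\omega\ge1$ with the following property. Let $\mathcal F$ be a family of subsets of any finite set. Suppose a random subset, containing each element independently with probability $p$, lies in $\mathcal F$ with probability at least $1/2$. Then some $j$ members of $\mathcal F$, not necessarily distinct, have fewer than $\omega$ common elements.*

Let $\mu$ be the distribution with $\mu(2^j)=2^{-j-1}$ for integers $j\ge0$. The following is Example 2.6 of Puccetti, Rigo, Wang and Wang [13].

**Fact 4.3.** *For each $v\in\{0,1\}$ there are random variables $x,y,z$, each with distribution $\mu$, such that $x+y-2z=v$ always.*

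Indeed, draw $z$ from $\mu$. For $v=0$, put $x=y=z$. For $v=1$, let $(x,y)$ be $(2z,1)$ or $(1,2z)$ with equal probability.

Such an identity is possible only because $\mu$ has infinite mean. It is useful to us because $\mu$ nevertheless has finite entropy.

## 5 Static and One-shot Resiliency

We begin with the easy upper bound.

**Proposition 5.1.** *Static and one-shot resiliency can be approximated within $k$ in deterministic polynomial time with one SAT call.*

*Proof.* We may assume $t<n$. In the static case, ask for $t+1$ valid plans with pairwise disjoint sets of users. They can be chosen greedily if $\rho_{\rm stat}>kt$, and they show that $\rho_{\rm stat}>t$.

In the one-shot case, ask for a complete valid play of Player 1. For each proper prefix, also ask for $t+1$ valid completions that use disjoint sets of users on the remaining steps. If $\rho_{\rm one}>kt$, take the play of her winning strategy against an opponent who never strikes, and choose the completions greedily. Conversely, with such a witness she follows the play until the strike, and then switches to an untouched completion. ∎

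The second main result says that little more is possible.

**Theorem 5.2.** *Under Hypothesis 2.2, for every $\delta>0$, no FPT reduction to SAT approximates static or one-shot resiliency within $k^{1-\delta}$. This holds even for totally ordered workflows with only type-1 entailment constraints.*

Player 2 will express a choice of $\vec x$ by removing users. In Theorem 3.5 he did so by leaving one user per pool, but a slightly larger budget lets him erase that choice altogether. We need an encoding that Player 1 can still read after he has greatly overspent. We build it in three stages.

### 5.1 Identifying a Word from Three Positions

**Lemma 5.3.** *Given $b\ge1$, one can compute in time $2^{O(b)}$ a set $P$ and words $F_a:P\to\mathbb Z_{32}$, for $a\in\{0,1\}^b$, with the following property. For every $a$ and every $E\subseteq P$ with $|E|\le|P|/4$, there are three positions outside $E$ that **single out** $a$: no $F_{a'}$ with $a'\ne a$ agrees with $F_a$ on all three.*

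*Proof.* Let $\ell=8b$. A Hamming ball of radius $\ell/4$ occupies at most an $e^{-\ell/8}$ fraction of $\{0,1\}^\ell$. So we can greedily choose $2^b$ strings at pairwise distance greater than $\ell/4$. Append to each string its complement, obtaining vectors $v_a\in\{0,1\}^{2\ell}$ with
$$\langle v_a,v_a\rangle=\ell,\qquad 0\le\langle v_a,v_{a'}\rangle\le3\ell/4\quad(a'\ne a).$$

Let $P=\{0,1\}^{8\ell}$. Call $p\in P$ *proper* if it has at least $2\ell$ ones. By Hoeffding's inequality, at most an $e^{-\ell}$ fraction of $P$ is improper. A proper $p$ begins with $0^{j_1}1\,0^{j_2}1\cdots0^{j_{2\ell}}1$, and we put $x(p)=(2^{j_1},\dots,2^{j_{2\ell}})$. Define
$$F_a(p)=\big\lfloor16\langle v_a,x(p)\rangle/\ell\big\rfloor\bmod32$$
for proper $p$, and $F_a(p)=0$ otherwise.

Fix $a$ and $E$. Applying Fact 4.3 independently in each coordinate gives three vectors $x,y,z$, each distributed as $\mu^{2\ell}$, with $x+y-2z=v_a$. Write each vector in the unary notation above, append random bits, and keep the first $8\ell$ bits. Each of the three resulting strings is uniform on $P$, and decodes to its vector if it is proper.

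Since $3(1/4+e^{-\ell})<1$, there are proper $p_1,p_2,p_3\notin E$ with
$$x(p_1)+x(p_2)-2x(p_3)=v_a .$$
For any $a'$, the residue $F_{a'}(p_1)+F_{a'}(p_2)-2F_{a'}(p_3)$ is therefore represented by an integer at distance less than $2$ from $16\langle v_{a'},v_a\rangle/\ell$. That integer lies in $\{15,16,17\}$ if $a'=a$, and in $\{-1,\dots,13\}$ otherwise. These sets are disjoint modulo $32$. ∎

### 5.2 Certificates

Next we encode a tuple $z=(z_i)_{i\in I}$ of ***labels*** $z_i\in\{0,1\}^b$. We must also cope with assignments that encode nothing.

**Lemma 5.4.** *There is an absolute constant $\eta>0$ with the following property. Given $b$ and $I$, one can compute in time $2^{O(b+|I|)}$ a set $V$ of Boolean variables, and families $\mathcal C_{i,a}$ of partial assignments to $V$, called **certificates**, such that:*

*(a) For every $z$ there is an assignment $\sigma_z:V\to\{0,1\}$ that contains no certificate from any $\mathcal C_{i,a}$ with $a\ne z_i$.*

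*(b) For every $\sigma:V\to\{0,1\}$ and $i\in I$, there are a label $a$ and a permutation $\tau$ of $V$ with the following property. For at least an $\eta$ fraction of $w\in V$, the restriction of $\sigma$ to $\{w,\tau w,\dots,\tau^{q-1}w\}$ contains a certificate from $\mathcal C_{i,a}$.*

*Proof.* The *table* of $z$ has one block for each $T\subseteq I$. That block holds the word $F_{z_T}$, where $z_T=\bigoplus_{i\in T}z_i$, using five bits per position. Let $J=2^{O(b+|I|)}$ be the length of a table.

Tables can be recognized in time polynomial in $J$: read each $z_i$ from block $\{i\}$, and recompute. Apply Theorem 4.1 to a circuit that recognizes them. By repeating the list, assume there are $H\ge J$ tests.

The set $V$ consists of copies of the variables. Each variable has one copy for each test that reads it, and each table bit has $\lceil H/J\rceil$ further copies. Thus $|V|\le(q+2)H$. Put $\eta=\min(\gamma,1/80)/(2(q+2))$.

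The family $\mathcal C_{i,a}$ consists of the following partial assignments, placed on any choice of copies:

1. different values on two copies of one variable;
2. values that fail a test;
3. for some $T\not\ni i$ and $a'\oplus a''=a$, the values of $F_{a'}$ on three positions of block $T$ that single out $a'$, together with the values of $F_{a''}$ on three positions of block $T\cup\{i\}$ that single out $a''$.

Each involves at most $q$ members of $V$.

(a) Extend the table of $z$ so as to pass all tests, and give every copy its variable's value. This assignment contains no certificate of the first two kinds. If it contains one of the third kind, then $z_T=a'$ and $z_{T\cup\{i\}}=a''$, whence $z_i=a$.

(b) Call $E\subseteq V$ *small* if $|E|\le\eta|V|$. We claim that there is a label $a$ such that, for every small $E$, the assignment $\sigma$ contains a certificate from $\mathcal C_{i,a}$ that avoids $E$.

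If certificates of the first two kinds always suffice, any $a$ will do. Otherwise some small $E_0$ meets all such certificates in $\sigma$. Give each original variable the common value of its copies outside $E_0$, or an arbitrary value if there are none.

Every failed test then reads a variable all of whose copies lie in $E_0$, including the copy belonging to that test. So at most $|E_0|<\gamma H$ tests fail. Hence the table bits differ from the table of some $z$ in at most $J/80$ places. Let $a=z_i$.

Now take any small $E$. At most $2\eta|V|J/H\le J/80$ table bits have all their copies in $E_0\cup E$. So all but $J/40$ table bits have a copy outside $E$ on which $\sigma$ agrees with the table of $z$.

Call a position *spoiled* if one of its five bits is an exception. At most $1/8$ of all positions are spoiled. Therefore more than half of the blocks have at most a quarter of their positions spoiled. These blocks include a pair $T$, $T\cup\{i\}$ with $i\notin T$. Lemma 5.3 supplies a certificate of the third kind, proving the claim.

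By the claim, we can greedily choose certificates from $\mathcal C_{i,a}$, contained in $\sigma$ and with disjoint domains, until they cover more than $\eta|V|$ variables. Let $\tau$ permute each of these domains cyclically and fix everything else. ∎

### 5.3 Probes

We now pass from variables to users, and create a large gap. Put $\beta=1/(12(q+1))$.

**Lemma 5.5.** *For every integer $Q\ge2$ there are constants $m$ and $K$ such that the following holds with $d=2Q(q+1)$. Given $b$ and $I$, one can compute in time $2^{K(b+|I|)}$ a set $U_0$ and, for each $i\in I$, a family of **$i$-probes**. A probe is a pair $(e,\Lambda)$, where $e\in U_0^d$ and $\Lambda$ is a list of $m$ labels. Moreover:*

*(a) For every $z$ there is a set $\Delta_z\subseteq U_0$ of size $|U_0|/Q$ such that every $i$-probe $(e,\Lambda)$ with $e$ avoiding $\Delta_z$ has $z_i\in\Lambda$.*

*(b) For every $\Delta\subseteq U_0$ with $|\Delta|\le\beta|U_0|$ and every $i$, some $i$-probe has $e$ avoiding $\Delta$.*

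The proof combines the biased long code of [7] with a repetition argument in the style of Feige and Kilian [8].

*Proof.* Let $\omega$ be given by Theorem 4.2 for $j=2Q$ and $p=1-1/Q$. Put $\zeta=\omega^{-(q+1)}/10$. Choose an integer $Z$, and then an integer $M$, so that
$$(1-\eta)^Z\le\zeta^2,\qquad M\ge2Z/\zeta,\qquad 2qZ\sqrt{3/M}\le\zeta^2 .$$
Let $m=\lceil Z/\zeta\rceil$. All these numbers depend only on $Q$.

**Construction.** Take $V$ from Lemma 5.4. A *column* is a tuple $u\in V^{2M}$, and its coordinates are called *rows*. Let $U_0$ consist of all pairs $(u,\phi)$, where $u$ is a column and $\phi:\{0,1\}^{2M}\to\{1,\dots,Q\}$. An assignment $\sigma$ *removes* $(u,\phi)$ if $\phi(\sigma(u))=1$, where $\sigma$ is applied row by row.

Declare $(e,\Lambda)$ an $i$-probe if the following holds. Every assignment to the variables occurring in $e$ that removes no member of $e$ contains a certificate from $\bigcup_{a\in\Lambda}\mathcal C_{i,a}$. Only constantly many variables occur in $e$, so all probes can be listed in the stated time.

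For (a), let $\Delta_z$ be the set removed by $\sigma_z$, and apply Lemma 5.4(a). It remains to prove (b). Fix $\Delta$ and $i$.

**Short lists of answers.** Call a column $u$ *heavy* if $\Delta$ contains more than half of the pairs $(u,\phi)$. At most a $2\beta$ fraction of columns are heavy.

For any other column, apply Theorem 4.2 to the sets $\{y:\phi(y)\ne1\}$ with $(u,\phi)\notin\Delta$. We obtain $2Q$ pairs outside $\Delta$ whose sets have an intersection $L(u)$ of size less than $\omega$. An assignment that removes none of these pairs has $\sigma(u)\in L(u)$.

Let the *answer* $f(u)$ be a uniformly random member of $L(u)$, drawn independently at each use. If $u$ is heavy or $L(u)$ is empty, let it be the zero string.

**Making the answers predictable.** Let $u$ be a uniformly random column. For a set $A$ of rows, $v\in V^A$ and $y\in\{0,1\}^A$, put
$$\pi(y)=\Pr[f(u)_A=y\mid u_A=v].$$
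For a further row $j\notin A$, a variable $w$ and a bit $o$, put
$$\pi_o=\pi_o(y,j,w)=\Pr[f(u)_A=y,\ f(u)_j=o\mid u_A=v,\ u_j=w].$$
Averaging over uniformly random $A$ of size $r$, and uniformly random $v,j,w$, define
$$\Phi_r=\mathbb E\sum_y\pi(y)^2,\qquad\Psi_r=\mathbb E\sum_y\pi_0\pi_1 .$$
Then $\Phi_{r+1}=\mathbb E\sum_y(\pi_0+\pi_1)^2-2\Psi_r$.

Fix $A,v,y$. The quantity $\pi_0+\pi_1$ is the conditional expectation, given $u_j=w$, of the indicator of $f(u)_A=y$. The rows are independent, so these conditional expectations, once centred, are mutually orthogonal projections of that indicator. By Bessel's inequality their variances sum to at most $\pi(y)$. Thus, for $r<M$,
$$\mathbb E_{j,w}(\pi_0+\pi_1)^2\le\pi(y)^2+\pi(y)/M,$$
and consequently $\Phi_{r+1}\le\Phi_r+1/M-2\Psi_r$.

Since $\Phi_0=1$ and $\Phi_M\ge0$, some $r<M$ has $\Psi_r\le1/M$. By Markov's inequality we can fix $A$ of size $r$, and $v$, such that
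$$\mathbb E_{j,w}\sum_y\pi_0\pi_1\le3/M,\qquad\Pr[u\text{ is heavy}\mid u_A=v]\le6\beta .$$

Call $y$ *live* if $\pi(y)\ge\zeta$. There are at most $1/\zeta$ live strings. For live $y$ and $j\notin A$, define an assignment $\sigma_{y,j}$ by letting $\sigma_{y,j}(w)$ be a bit $o$ that maximizes $\pi_o(y,j,w)$. Its error is
$$\Pr[f(u)_A=y,\ f(u)_j\ne\sigma_{y,j}(u_j)\mid u_A=v]=\mathbb E_w\min(\pi_0,\pi_1).$$
As $\min(\pi_0,\pi_1)\le\sqrt{\pi_0\pi_1}$, the average error over $j$ is at most $\sqrt{3/M}$. So at least $M/2\ge Z/\zeta$ rows have error at most $2\sqrt{3/M}$. Allot $Z$ such rows to each live $y$, using no row twice.

For a row $j$ allotted to $y$, let $a_j$ and $\tau_j$ be given by Lemma 5.4(b) for $\sigma_{y,j}$ and $i$. Let $\Lambda$ list the labels $a_j$, padded to length $m$.

**Choosing the columns.** Draw columns $u^0,\dots,u^q$ as follows.

- All columns equal $v$ on $A$.
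- In each allotted row $j$, choose $w$ uniformly, and give $u^1,\dots,u^q$ the entries $w,\tau_jw,\dots,\tau_j^{q-1}w$.
- All remaining entries are uniform.

These choices are independent. Each column is thus uniform subject to $u_A=v$, and $u^0$ is independent of the others.

Call a tuple of answers for these columns *bad* if it assigns the variables consistently and contains no certificate from $\bigcup_{a\in\Lambda}\mathcal C_{i,a}$. We bound the probability that $f(u^0),\dots,f(u^q)$ is bad.

Bad answers share one restriction $y$ to $A$. The probability that $f(u^0)$ and $f(u^1)$ share a restriction that is not live is at most $\sum_{y\text{ not live}}\pi(y)^2\le\zeta$. For a given live $y$, bad answers with restriction $y$ require one of two events:

- One of $f(u^1),\dots,f(u^q)$ restricts to $y$ but departs from $\sigma_{y,j}$ in a row $j$ allotted to $y$. This has probability at most $2qZ\sqrt{3/M}\le\zeta^2$.
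- In all $Z$ rows allotted to $y$, the choice of $w$ misses the $\eta$ fraction of Lemma 5.4(b). This has probability at most $(1-\eta)^Z\le\zeta^2$.

Altogether, the answers are bad with probability at most $3\zeta$.

With probability at least $1-6\beta(q+1)=1/2$, no column is heavy. If every such outcome admitted a bad tuple in $L(u^0)\times\dots\times L(u^q)$, the answers would be bad with probability at least $\omega^{-(q+1)}/2=5\zeta$. So some outcome has no heavy column and no such tuple.

Let $e$ consist of the $2Q$ chosen pairs of each of its $q+1$ columns. Then $(e,\Lambda)$ is an $i$-probe, and $e$ avoids $\Delta$. ∎

### 5.4 Hardness of Static Resiliency

Assume $\delta<1$. Since $\beta$ and $q$ are absolute constants, we can fix $Q$ with
$$\beta Q\ge d^{\,1-\delta/2}. \tag{3}$$
This fixes $d$, $m$ and $K$. Let $r$ be a large constant, and put $c=r^2$ and $\ell=md^r$.

Given $\forall\vec x\,\exists\vec y\,\psi$, form groups of $b=\lceil N/c\rceil$ variables as in §3.4. Identify $\{0,1\}^b$ with the field $\mathbb F$ of order $2^b$. We may assume that $N$ is large, and fix $\Gamma\subseteq\mathbb F$ with $|\Gamma|=\ell^2$.

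Player 1 will learn up to $\ell$ possibilities for each group. She cannot afford to treat all $\ell^c$ combinations, so we link the groups by hash values. For $x\in\mathbb F^c$ and $\lambda\in\Gamma^c$, put
$$h_0=0,\qquad h_i=h_{i-1}+\lambda_ix_i .$$
Let $I$ be the set of sequences over $\Gamma$ of length less than $c$. Write $\lambda_{<i}=(\lambda_1,\dots,\lambda_{i-1})$, and let $z(x)$ have the label $(h_{i-1},x_i)$ at index $\lambda_{<i}$. Apply Lemma 5.5 to $I$, with labels of $2b$ bits.

The policy $W$ is as follows. The order of its steps is immaterial.

1. **Users.** The *ordinary* users form the set $U_0^r$. Every other value below is protected, with $|U_0|^r+1$ copies.

2. **Readers.** For each $i\le c$, *reader $i$* has one step for each node of the complete $d$-ary tree of depth $r$.
   - An internal node takes a value $(\lambda,e,\Lambda)$, where $\lambda\in\Gamma^c$ and $(e,\Lambda)$ is a $\lambda_{<i}$-probe. All internal nodes of all readers must agree on $\lambda$.
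   - A leaf $(j_1,\dots,j_r)$ takes an ordinary user. For each $g\le r$, the $g$th coordinate of that user must be the $j_g$th member of the tuple $e$ at node $(j_1,\dots,j_{g-1})$.

3. **Chains.** There is one chain for each internal node of reader $c$ and each of the $m$ places in its list. A chain has steps $w_1,\dots,w_c$, where $w_i$ takes a value $(\hat h_i,\hat x_i,\hat h'_i)\in\mathbb F^3$. The constraints are:
   - (C1) $(\hat h_c,\hat x_c)$ is the label in the designated place.
   - (C2) $\hat h'_i=\hat h_{i+1}$ for $i<c$.
   - (C3) For $i<c$, if a node of reader $i$ lists a label $(h,x)$ with $h+\lambda_ix=\hat h'_i$, then $(\hat h_i,\hat x_i)=(h,x)$.

4. **Checkers.** Each chain has its own checker for $\hat x_1,\dots,\hat x_c$.

Every constraint relates two steps. In particular, (C3) is a separate constraint for each internal node of reader $i$, and that node carries $\lambda$. Put $t=(|U_0|/Q)^r$.

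**Claim 1.** *If the formula is false, then $\rho_{\rm stat}(W)\le t$.*

Let $x$ falsify the formula, and let $z=z(x)$. Remove the $t$ users of the Cartesian power $(\Delta_z)^r$. Suppose a valid plan avoids them, and let $\lambda$ be its common vector.

In each reader, some node has a tuple $e$ that avoids $\Delta_z$. Otherwise we could follow members of $\Delta_z$ from the root to a leaf, whose user would have been removed. By Lemma 5.5(a), reader $i$ therefore lists $(h_{i-1},x_i)$.

Consider a chain whose designated place holds $(h_{c-1},x_c)$. By (C1), then (C2) and (C3) for $i=c-1,\dots,1$, it has $(\hat h_i,\hat x_i)=(h_{i-1},x_i)$ for all $i$. Its checker then extends $x$ to a satisfying assignment, a contradiction.

**Claim 2.** *If the formula is true, then $\rho_{\rm stat}(W)\ge\beta^r|U_0|^r=(\beta Q)^rt$.*

Suppose fewer than $\beta^r|U_0|^r$ users are removed. Every protected value remains available.

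First, for any index in $I$, a tree of depth $g$ can be filled with probes for that index so that its leaves avoid any given $\Delta\subseteq U_0^g$ of density less than $\beta^g$. For $g=0$, the set $\Delta$ is empty. For $g>0$, consider those $u\in U_0$ whose fibre $\{u':(u,u')\in\Delta\}$ has density at least $\beta^{g-1}$. They form less than a $\beta$ fraction of $U_0$. By Lemma 5.5(b), choose a probe at the root that avoids them. Then fill each subtree by induction, using the corresponding fibre.

Now choose the readers' probes in order. Once $\lambda_{<i}$ is fixed, fill reader $i$ as just described. It lists at most $\ell$ labels. Two distinct labels collide under $(h,x)\mapsto h+\lambda_ix$ for at most one $\lambda_i$. As $|\Gamma|=\ell^2$, we can choose $\lambda_i\in\Gamma$ with no collisions. After the last reader, attach the resulting $\lambda$ to all internal nodes.

Fill each chain from $w_c$ downwards. At most one label meets the premise of (C3). Use it if it exists, and use any label otherwise. Every checker can be completed because the formula is true. This proves the claim.

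**Parameters.** We have $k=O(r^6d^r)$, with a constant depending only on $Q$. By (3), for all large $r$,
$$(\beta Q)^r\ge d^{\,r(1-\delta/2)}>(2k+1)^{1-\delta}. \tag{4}$$
For fixed $r$, both $k$ and $|I|$ are constants. The policy is built in time $O(2^{K'rb})=O(2^{K'N/r})$, where $K'$ depends only on $Q$.

Suppose an algorithm with a SAT oracle approximates static resiliency within $k^{1-\delta}$ in time $f(k)|W|^a$, with $a\ge1$. By the two claims and (4), it decides the formula in time $O(2^{aK'N/r})$. Taking $r$ large enough that $aK'/r<\kappa$ contradicts Hypothesis 2.2.

### 5.5 Hardness of One-shot Resiliency

**Lemma 5.6.** *From a $k$-step policy $W$ with type-1 entailment constraints, one can construct in polynomial time such a policy $W^+$, with $2k+1$ totally ordered steps, satisfying*
$$\rho_{\rm one}(W^+)=\rho_{\rm stat}(W^+)=\rho_{\rm stat}(W).$$

*Proof.* Take two copies of the steps and constraints of $W$, over the same users, one after the other. End with a selector step. Add protected values $\bot$, $1$ and $2$, each with $n+1$ copies.

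Any step in the two copies may take $\bot$, which satisfies the inherited constraints. The selector takes a value $j\in\{1,2\}$, which forbids $\bot$ on every step of copy $j$.

Every valid plan of $W^+$ includes a valid plan of $W$. Hence $\rho_{\rm one}(W^+)\le\rho_{\rm stat}(W^+)\le\rho_{\rm stat}(W)$.

Conversely, let $t<\rho_{\rm stat}(W)$. Player 1 starts to play a valid plan of $W$ on copy 1. If she finishes it before any strike, she fills copy 2 with $\bot$ and selects $1$. Otherwise she finishes copy 1 with $\bot$, plays a valid plan avoiding $\Delta$ on copy 2, and selects $2$. So $\rho_{\rm one}(W^+)>t$. ∎

Apply the lemma to the policy of §5.4. Inequality (4) already allows for $2k+1$ steps, so the same contradiction follows for both notions. This completes the proof of Theorem 5.2. ∎

## 6 Related Work

The four notions and their classical complexity are due to Wang and Li [14] and Fong [11]. The one-shot part of Proposition 5.1 uses Fong's observation that a winning strategy can be described by a single play. The FPT algorithm of Crampton *et al.* [4] is exact and needs no oracle, but it assumes user-independent constraints and includes $t$ in the parameter. Zavatteri and Viganò [15] decide resiliency through controller synthesis.

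The theory of FPT reductions to SAT was developed by de Haan and Szeider [5]. Grouping the variables of a formula, as our checkers do, is a standard device for exact lower bounds.

The dynamic case of Theorem 3.1 resembles the set lower bound protocol of Goldwasser and Sipser [12], followed by the round reduction of Babai and Moran [2]. The decremental case must also account for one budget shared among all rounds. Corollary 3.4 is in the spirit of sampling results for dense constraint satisfaction [1].

Static resiliency is a hitting set problem whose sets are given implicitly. Hypergraph vertex cover is NP-hard to approximate within nearly the edge size [7], but NP-hardness is no obstacle to an algorithm with a SAT oracle. Fomin *et al.* [10] study the approximation of hitting sets through small oracle queries, and relate it to Ruzsa–Szemerédi graphs. Lemma 5.3 is a construction of that type. Its rounded inner products follow Fischer *et al.* [9], and its coupling comes from [13]. The trees in §5.4 are the familiar lexicographic product of hypergraphs.

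## 7 Conclusion and Future Work

With $k$ as the parameter, the two PSPACE-complete notions of resiliency have randomized FPT approximation schemes that make one SAT call. Under Hypothesis 2.2, the two notions in the polynomial hierarchy have no FPT reduction to SAT with ratio $k^{1-\delta}$, and none of the four has an exact one. A low position in the polynomial hierarchy is thus a poor guide to the usefulness of a SAT solver when workflows are short and workforces are large.

Several questions remain:

1. Can Theorem 3.1 be derandomized?
2. Can a ratio $o(k)$ be achieved for static resiliency? Theorem 5.2 does not exclude $k/\log k$.
3. Our lower bounds use arbitrary binary relations on users. Which natural restrictions on these relations permit good approximations of one-shot resiliency?
4. Priority trees are large for realistic $k$, and we have not evaluated them experimentally. Theorem 3.3 can precede any solver for the smaller game, so it would be useful to measure how small the sample can be in practice.

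## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.* 67, 2003.

[2] L. Babai and S. Moran. Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. *J. Comput. Syst. Sci.* 36, 1988.

[3] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* 36, 2006.

[4] J. Crampton, G. Gutin, D. Karapetyan and R. Watrigant. The bi-objective workflow satisfiability problem and workflow resiliency. *J. Comput. Secur.* 25, 2017. arXiv:1512.07019.

[5] R. de Haan and S. Szeider. The parameterized complexity of reasoning problems beyond NP. arXiv:1312.1672.

[6] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[7] I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34, 2005.

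[8] U. Feige and J. Kilian. Two-prover protocols—low error at affordable rates. *SIAM J. Comput.* 30, 2000.

[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[10] F. V. Fomin, T.-N. Le, D. Lokshtanov, S. Saurabh, S. Thomassé and M. Zehavi. Lossy kernelization for (implicit) hitting set problems. arXiv:2308.05974.

[11] P. W. L. Fong. Results in workflow resiliency: complexity, new formulation, and ASP encoding. arXiv:1809.10106.

[12] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

[13] G. Puccetti, P. Rigo, B. Wang and R. Wang. Centers of probability measures without the mean. arXiv:1704.02660.

[14] Q. Wang and N. Li. Satisfiability and resiliency in workflow authorization systems. *ACM Trans. Inf. Syst. Secur.* 13, 2010.

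[15] M. Zavatteri and L. Viganò. Last man standing: static, decremental and dynamic resiliency via controller synthesis. *J. Comput. Secur.* 27, 2019.
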